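# Feature Priming with Noisy Labels: Lower Bounds for Every Prime and Tight Two-Sparse Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature priming rescales each feature by a score computed from past data and then refits least squares. Warmuth and Amid (2023) asked whether such methods have good online regret, and Xu, Fu, Zhang and Tao (2026) refuted sparse-logarithmic regret for three specific scores. We determine what the best possible score achieves when labels need not be realizable. The score and the ridge parameter may be arbitrary deterministic functions of the history. Against averages of just two features, every such rule has worst-case regret $\Omega(\min\{T,d,\sqrt{T\log(2+d/\sqrt T)}\})$, whereas exponential weighting has regret $O(\log d)$. The obstruction is forced overfitting: a refit that weights two features positively must also fit the noise along their difference. The optimal regret of priming is $\Theta(\min\{T,\sqrt{T\log d}\})$ when $d\ge T^{1/2+\epsilon}$ and $\Theta(d\log T)$ when $T\ge d^{3+\epsilon}$. In both regimes, two features are as hard as the whole $\ell_1$ ball. The lower bounds also cover Lasso, nonconvex penalties and best subset selection under any deterministic past-only tuning, and a polynomial bound persists for mixtures of a few refits. Sparsity two is the threshold: we construct a priming rule with regret $O(\log(dT)\log T)$ against the best single feature on every bounded sequence.

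## 1 Introduction

When a few features out of many predict well, an online learner should pay only logarithmically for the rest. For bounded data and square loss, exponential weighting does so. Its regret against the best average of $k$ features is $O(k\log(ed/k))$ on every sequence. Feature priming (Warmuth and Amid, 2023) aims at similar behavior using least squares alone. It computes a multiplier, or prime, for each feature, rescales the columns of the design, and refits.

Warmuth and Amid asked whether priming has provably good regret. Xu et al. (2026) showed that the three proposed primes and their fixed powers miss the sparse-logarithmic benchmark, even when the label equals one feature and the refit is regularized. Their proofs compute the primes explicitly. They leave open regularized primes, iterated priming, exponents tuned online, and other scores. We ask how far the negative result extends once the prime is unrestricted. For arbitrary bounded labels, the answer depends on the sparsity. Against one feature, a suitable prime has polylogarithmic regret. Against the average of two features, every deterministic prime has polynomial regret.

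The lower bound uses one property of the refit: no coefficient has the opposite sign to the correlation between its column and the residual. Suppose that features come in pairs, whose sums carry signal and whose differences meet only label noise. A refit can use a sum by weighting both features positively, but then it must also fit the noise along the difference. A learner that uses many pairs therefore overfits. A learner that uses few pairs can be made to abandon them and to overfit anew on their replacements. Balancing the two costs gives regret of order $\sqrt{T\log d}$ in high dimension.

This rate is attained by a priming rule that competes with the entire $\ell_1$ ball. For long horizons, the optimal rate is that of ridge regression with no priming at all. Thus priming can exploit a small $\ell_1$ norm, but in these regimes it gains nothing further from sparsity two. Averaging $J$ refits still leaves regret $\Omega(\min\{d,\sqrt T\}/J)$.

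Our lower bounds use label noise, whereas those of Xu et al. are realizable, so neither result contains the other. Sections 5–7 show that a polynomial bound for all primes requires noise, at least two relevant features, and past-only timing.

## 2 Problem setup

Inputs satisfy $x_t\in[-1,1]^d$ and labels satisfy $y_t\in[-1,1]$. Throughout, $d\ge4$, logarithms are natural, and $c>0$ in a lower bound denotes a universal constant. We write $(X,y)$ for the history before the current round and $X_i$ for column $i$.

A **priming rule** is any deterministic map from the history to a prime $\pi\in\mathbb R^d$ and a ridge parameter $\lambda\ge0$. The map may depend on $T$ and $d$ and need not be efficiently computable. With $D=\operatorname{diag}(\pi)$, let $z$ be the minimum-norm minimizer of
$$
\|XDz-y\|_2^2+\lambda\|z\|_2^2 .
$$
The rule sets $w_t=Dz$, observes $x_t$, and predicts $\widetilde y_t=\operatorname{clip}(x_t^\top w_t)$, where clipping is to $[-1,1]$. At $\lambda=0$ this is the Moore–Penrose refit $w_t=D(XD)^\dagger y$. Lower bounds for clipped predictions also hold for raw predictions.

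The regret against a set $\mathcal U\subseteq\mathbb R^d$ is
$$
\mathcal R_T(\mathcal U)=\sum_{t=1}^T(\widetilde y_t-y_t)^2-\inf_{u\in\mathcal U}\sum_{t=1}^T(x_t^\top u-y_t)^2 .
$$
We use the comparators of Xu et al.,
$$
\mathcal U_k=\Big\{k^{-1}\sum_{i\in S}e_i:\ |S|=k\Big\},
$$
without assuming that one of them generates the labels. Let $\mathcal V_k(T,d)$ be the infimum over priming rules of the worst-case value of $\mathcal R_T(\mathcal U_k)$. Our constructions inspect $w_t$ before choosing the next example. Because the learner is deterministic, the resulting sequence can be fixed before play.

We use two standard facts. First, for $|y|\le1$, the function $q\mapsto\exp(-(q-y)^2/8)$ is concave on $[-1,1]$. Consequently, the exponentially weighted average of $M$ experts with predictions in $[-1,1]$ has regret at most $8\log M$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). In particular, a deterministic past-only linear predictor achieves $\mathcal R_T(\mathcal U_2)\le16\log d$.

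Second, a sum $Z$ of $m$ independent uniform signs has $\mathbb EZ^4\le3m^2$. The Paley–Zygmund inequality then gives
$$
\Pr\big(|Z|\ge\sqrt m/2\big)\ge3/16. \tag{1}
$$

## 3 A forced-overfitting obstruction

We first remove the prime from the problem. Call $w$ **aligned** with a history if
$$
w_i\,X_i^\top(y-Xw)\ge0\qquad\text{for every }i. \tag{2}
$$

**Lemma 1 (Sign condition).** *Every primed refit is aligned. Conversely, if (2) is strict on the support of $w$, then $w$ is a primed refit with $\lambda=1$.*

*Proof.* Put $r=y-Xw$. The normal equations read $\lambda z_i=\pi_iX_i^\top r$. Multiplying by $z_i$ gives $w_iX_i^\top r=\lambda z_i^2\ge0$.

For the converse, set $\pi_i^2=w_i/(X_i^\top r)$ on the support and $\pi_i=0$ elsewhere. Then $z=DX^\top r$ satisfies $Dz=w$ and solves the normal equations with $\lambda=1$. ∎

An **aligned learner** deterministically chooses an aligned vector from the history and predicts with its clipped linear function. This class contains all priming rules, including least squares on any selected support.

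It also contains every learner that returns a local minimizer of $\|Xw-y\|_2^2+P(w)$, provided that shrinking one coordinate toward zero never increases $P$. Indeed, if (2) fails at $i$, slightly shrinking $w_i$ strictly decreases the squared error. The penalty may be nonconvex, may depend on the data, and may encode constraints. Lasso, SCAD, MCP and best subset selection are examples.

Now group $2n\le d$ coordinates into pairs $(j,+),(j,-)$ for $j\in[n]$, and keep the other input coordinates zero. Define
$$
a_j=w_{j,+}+w_{j,-},\qquad b_j=w_{j,+}-w_{j,-},\qquad u_j=\tfrac12(e_{j,+}+e_{j,-}),
$$
and write $a(B)=\sum_{j\in B}a_j$. We use two kinds of examples.

- The **signal row** of $B\subseteq[n]$ has $x_{j,\pm}=\mathbf 1\{j\in B\}$ and label $1$. The raw prediction is $a(B)$, and $u_j$ is exact for $j\in B$.
- A **noise row** with $g\in\{-1,0,1\}^n$ has $x_{j,\pm}=\pm g_j$. The raw prediction is $g^\top b$, and every $u_j$ predicts zero.

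On a history of such rows, $X_{j,\pm}^\top(y-Xw)=\phi_j\pm\gamma_j$, where
$$
\phi_j=\sum_{s\text{ signal},\ j\in B_s}\big(1-a(B_s)\big),
\qquad
\gamma_j=\sum_{s\text{ noise}}g_{s,j}\big(y_s-g_s^\top b\big).
$$
Alignment therefore says that
$$
(a_j+b_j)(\phi_j+\gamma_j)\ge0,\qquad (a_j-b_j)(\phi_j-\gamma_j)\ge0. \tag{3}
$$

Our constructions maintain a shrinking set $A\subseteq[n]$ of **live** pairs. A history is **admissible for $A$** if it consists of the following rows.

1. A **seed** of $N\ge0$ noise rows. Their vectors $g$ form an $N\times n$ sign matrix whose distinct columns have inner products of magnitude at most $\mu$.
2. For each $j$, some number $m_j$ of **probes**. These are noise rows with $g=e_j$ and label $\pm1$.
3. Some number $K$ of **charged rows**. These are signal rows with $B\supseteq A$ or noise rows with label zero.

Every live comparator is exact on charged rows, and admissibility is preserved when $A$ shrinks. Let
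$$
Z_j=\sum_{s\text{ noise}}g_{s,j}y_s .
$$

**Theorem 2 (Forced-overfitting obstruction).** *Let $w$ be aligned with a history admissible for $A$, and let $0<\beta\le1/2$. At least one of the following holds.*

*(i) There is a charged row on which $w$ has clipped loss at least $\beta^2$.*

*(ii) We have $\|b\|_1<\beta$. The set $I=\{j\in A:a_j>|b_j|\}$ is nonempty, $a(A\setminus I)<1/2$, and*
$$
|Z_j-(N+m_j)b_j|\le K/2+\mu\beta\qquad\text{for all }j\in I. \tag{4}
$$

*Proof.* If $a(B)<1/2$ for some $B\supseteq A$, the signal row of $B$ gives (i). If $\|b\|_1\ge\beta$, the noise row with $g=\operatorname{sign}(b)$ and label zero gives (i).

Assume that neither happens. Then
$$
a(A\setminus I)\le\|b\|_1<1/2\le a(A),
$$
so $I$ is nonempty. For $j\in I$, both $a_j+b_j$ and $a_j-b_j$ are positive, and (3) gives $|\gamma_j|\le\phi_j$. Let $F$ be the number of past signal rows. Each has $a(B_s)\ge1/2$, so $\phi_j\le F/2$.

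The difference between $\gamma_j$ and $Z_j-(N+m_j)b_j$ comes from the off-diagonal seed inner products and the $K-F$ charged noise rows. Its magnitude is at most $(\mu+K-F)\|b\|_1$. Hence the left side of (4) is at most
$$
F/2+(\mu+K-F)\beta\le K/2+\mu\beta. \qquad ∎
$$

A learner that avoids constant loss must therefore fit the noise on some live pair. Its freedom to shrink that fit grows only with $K$, and the constructions below increase $K$ only when the learner loses a constant.

## 4 Seeded instantiations of the obstruction

We need a seed that makes many $Z_j$ large without letting the learner profit from the labels. Define the seed excess loss by
$$
R_0=\sum_{t\le N}(\widetilde y_t^{\,2}-2\widetilde y_ty_t).
$$
It is the same against every $u_j$.

**Proposition 3 (Seeds).** *Let $L\le N$ be powers of two, let $1\le n\le\max\{N,121^L\}$, and put $\theta=\sqrt{NL}/2$.*

*(a) There is an $N\times n$ seed matrix with $\mu\le9\theta$. If $n\le N$, one can take $\mu=0$.*

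*(b) Under independent uniform sign labels, the set $A_0=\{j:Z_j\ge\theta\}$ has size at least $11^{-L}n/2$ with probability at least $11^{-L}/2$.*

*(c) For every deterministic learner, each nonempty set $\mathcal E\subseteq\{\pm1\}^N$ contains a label string with $R_0\ge2\log\Pr(\mathcal E)$.*

*Proof.* (a) For $n\le N$, use columns of a Sylvester Hadamard matrix. Otherwise use independent signs. By Hoeffding's inequality, a given inner product exceeds $2\sqrt{N\log n}$ in magnitude with probability at most $2/n^2$. A union bound gives a matrix with $\mu\le2\sqrt{NL\log121}\le9\theta$.

(b) Split the seed into $L$ equal blocks. By (1) and symmetry, each block contributes at least $\sqrt{N/L}/2$ to $Z_j$ with probability at least $3/32>1/11$. The blocks are independent, so $\mathbb E|A_0|\ge11^{-L}n$. Since $|A_0|\le n$, the claim follows.

(c) The inequality $e^{-q^2/2}\cosh q\le1$, applied conditionally on each round, gives $\mathbb Ee^{-R_0/2}\le1$. Some string in $\mathcal E$ therefore has $e^{-R_0/2}\le1/\Pr(\mathcal E)$. ∎

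**Proposition 4 (Finite-block bound).** *Under the hypotheses of Proposition 3, suppose that $2n\le d$ and $3N\le T$. Every aligned learner admits a sequence with*
$$
\mathcal R_T(\mathcal U_2)\ge\min\left\{\frac{\sqrt{NL}}{41472},\ \frac{11^{-L}nL}{64}\right\}-7L .
$$

*Proof.* Proposition 3 supplies a seed with
$$
|A_0|\ge11^{-L}n/2,\qquad R_0\ge-2\log(2\cdot11^L)\ge-7L.
$$
After the seed, let $A=\{j\in A_0:m_j<\theta/2\}$ and $\beta=1/72$. Stop as soon as $K\ge\theta/4$, or $A$ is empty, or $N$ probes have been played. Until then, apply Theorem 2. In case (i), play the charged row. In case (ii), probe some $j\in I$ with label $-1$.

Before such a probe, $Z_j\ge\theta-m_j>\theta/2$, while the right side of (4) is at most $\theta/8+\theta/8$. Since $m_j\le N$, we obtain
$$
\frac{\theta}{8N}\le b_j<1 .
$$
The excess loss of the probe is thus $(b_j+1)^2-1\ge\theta/(4N)$.

The live sets are nested, so a pair that is live at the start of the last round is live throughout. Against its comparator, every round after the seed has nonnegative excess loss. The three stopping conditions give total excess loss at least, respectively,
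$$
\frac{\beta^2\theta}{4}=\frac{\sqrt{NL}}{41472},\qquad
|A_0|\,\frac\theta2\cdot\frac{\theta}{4N}=\frac{|A_0|L}{32},\qquad
\frac\theta4 .
$$
The sequence has at most $2N+\lceil\theta/4\rceil\le3N$ rounds. Complete it with zero inputs and zero labels. ∎

Choosing $N$ of order $T$ and, in high dimension, $11^L$ as large as $d/\sqrt T$ permits gives the main lower bound. Appendix A handles the rounding and removes the term $-7L$.

**Theorem 5 (Two-sparse separation for every prime).** *For every $T\ge1$, $d\ge4$ and every aligned learner, there is a fixed sequence with inputs and labels in $\{-1,0,1\}$ on which*
$$
\mathcal R_T(\mathcal U_2)\ge c\min\left\{T,\ d,\ \sqrt{T\log\big(2+d/\sqrt T\big)}\right\}.
$$

**Corollary 6 (Failure of polylogarithmic regret).** *No priming rule guarantees $\mathcal R_T(\mathcal U_k)\le f(k)\operatorname{polylog}(dT)$ for any function $f$.*

Indeed, take $k=2$ and $d=\lceil\sqrt T\rceil$. The regret is then linear in the dimension.

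With a longer horizon, each pair can be probed over many time scales before it is retired. This recovers the logarithm in the regret of ordinary ridge regression.

**Theorem 7 (Long horizons).** *If $T\ge8d^3$, every aligned learner admits a fixed sequence with inputs and labels in $\{-1,0,1\}$ on which*
$$
\mathcal R_T(\mathcal U_2)\ge\frac d{400}\left\lfloor\log_8\frac T{d^3}\right\rfloor .
$$

The probes in Proposition 4 have adversarial labels. A polynomial lower bound also holds for a fixed target observed with independent noise.

**Theorem 8 (Independent noise).** *For every aligned learner and $T\ge2$, there are $u\in\mathcal U_2$, an integer $N\le T/2$, and a rule choosing each input from the past with the following property. Let $y_t=x_t^\top u+\xi_t$, where $\xi_1,\dots,\xi_N$ are independent uniform signs and $\xi_t=0$ afterwards. Then*
$$
\mathbb E\sum_{t=1}^T(\widetilde y_t-x_t^\top u)^2\ge\frac1{64}\left\lfloor\frac{\sqrt{\min\{T,d\}}}{32}\right\rfloor .
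$$

Both theorems are proved in Appendix A.

## 5 The $\ell_1$ norm controls the two-sparse rate

The converse in Lemma 1 turns classical regularized algorithms into priming rules. The analysis below is the standard one for $p$-norm methods and clipped ridge regression (Gentile, 2003; Vovk, 2001; Azoury and Warmuth, 2001). Let $\mathcal B_1$ denote the unit $\ell_1$ ball.

**Theorem 9 (Upper bounds).** *For every $T,d$, some priming rule satisfies, on every bounded sequence,*
$$
\mathcal R_T(\mathcal B_1)\le\min\big\{T,\ 10\sqrt{T\log d},\ 1+4d\log(1+T)\big\}.
$$

*Proof.* The zero prime gives the first bound. For the others, fix $p\in(1,2]$ and $\eta>0$, and let $w_t$ minimize
$$
\Psi_{t-1}(w)=\sum_{s<t}(x_s^\top w-y_s)^2+\eta\|w\|_p^2 .
$$
At the minimizer, $w_iX_i^\top(y-Xw)=\eta\|w\|_p^{2-p}|w_i|^p$. This is positive on the support, so Lemma 1 shows that the algorithm is a priming rule.

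Suppose that, for all $\Delta$,
$$
(x_t^\top\Delta)^2\le h_t\big(\Psi_{t-1}(w_t+\Delta)-\Psi_{t-1}(w_t)\big).
$$
With $\delta_t=y_t-x_t^\top w_t$, minimizing over the scalar $x_t^\top\Delta$ gives
$$
\min\Psi_t-\min\Psi_{t-1}\ge\frac{\delta_t^2}{1+h_t}. \tag{5}
$$
The clipped loss is at most $\min\{\delta_t^2,4\}\le(\delta_t^2+4h_t)/(1+h_t)$. The regret against $u$ is therefore at most
$$
\eta\|u\|_p^2+4\sum_t\frac{h_t}{1+h_t}. \tag{6}
$$

Take $q=2\log d$ and $p=q/(q-1)$, so that $\|x_t\|_q^2\le e$. The function $\|\cdot\|_p^2$ exceeds its tangent approximation at displacement $\Delta$ by at least $(p-1)\|\Delta\|_p^2$ (Ball, Carlen and Lieb, 1994). Hölder's inequality then permits $h_t=eq/\eta$. With $\eta=2\sqrt{eqT}$, expression (6) is at most $4\sqrt{eqT}\le10\sqrt{T\log d}$ on $\mathcal B_1$.

For the last bound, take $p=2$, $\eta=1$ and $h_t=x_t^\top(I+\sum_{s<t}x_sx_s^\top)^{-1}x_t$. Then
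$$
\sum_t\frac{h_t}{1+h_t}\le\sum_t\log(1+h_t)=\log\det\Big(I+\sum_tx_tx_t^\top\Big)\le d\log(1+T). \qquad ∎
$$

**Corollary 10 (Two-sparse frontier).** *For every fixed $\epsilon>0$,*
$$
\mathcal V_2(T,d)=
\begin{cases}
\Theta_\epsilon\big(\min\{T,\sqrt{T\log d}\}\big),& d\ge T^{1/2+\epsilon},\\[2pt]
\Theta_\epsilon(d\log T),& T\ge d^{3+\epsilon}.
\end{cases}
$$
*For all $d\le T$, the value is $\min\{d,\sqrt T\}$ up to a factor $O(\log T)$. The same conclusions hold for every comparator class between $\mathcal U_2$ and $\mathcal B_1$.*

*Proof.* Theorem 9 gives the upper bounds. In the first regime, $\log(2+d/\sqrt T)=\Theta_\epsilon(\log d)$ and $d=\Omega_\epsilon(\sqrt{T\log d})$, so Theorem 5 matches them. In the second, $\log(T/d^3)=\Theta_\epsilon(\log T)$, and Theorem 7 applies unless $T<8d^3$. In that case $T$ is bounded in terms of $\epsilon$, and Theorem 5 suffices. Theorem 5 also gives $\Omega(\min\{d,\sqrt T\})$ in general. ∎

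Inequality (5) also explains why our lower bounds need noise. If some $u\in\mathcal B_1$ realizes the labels, the $p$-norm rule with $q=2\log d$ and $\eta=1$ has $\min\Psi_T\le1$. Its total loss is then at most $1+2e\log d$.

## 6 A single feature remains learnable

All lower bounds of Xu et al. use a one-sparse comparator. Such comparators cannot give a polynomial lower bound for every prime, even with adversarial labels.

**Theorem 11 (One-sparse priming).** *Let $\tau^2=72\log(d(T+1)^2)$. There is a priming rule such that, on every bounded sequence,*
$$
\mathcal R_T(\mathcal U_1)\le5+8\log(d(T+1))+\tau^2\log\big(1+\sqrt{T+1}/\tau\big).
$$
*In particular, $\mathcal V_1(T,d)=O(\log(dT)\log T)$ for $T\ge2$.*

The rule averages shrunken univariate fits. Put $\rho(v)=\tau^2\log(1+v/\tau)$. For each feature, define
$$
V_i=1+\|X_i\|_2^2,\qquad
\Gamma_i(\alpha)=2\alpha X_i^\top y-\alpha^2V_i-\rho\big(\alpha\sqrt{V_i}\big).
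$$
Let $\alpha_i$ maximize $\Gamma_i$ on $[0,1]$, and let $H_i=\Gamma_i(\alpha_i)$. With probability weights $\nu_i\propto e^{H_i/8}/V_i$, set
$$
w_i=\nu_i\alpha_i\,\mathbf 1\Big\{H_i>\max_jH_j-\tau^2/9\Big\}. \tag{7}
$$

The main step is to show that (7) is a primed refit. All retained features have nearly the best score. The logarithmic penalty shrinks every fit enough that each retained feature stays positively correlated with the residual, yet it costs only $O(\tau^2\log T)$. Appendix B gives the proof.

## 7 Mixing a few refits does not restore the fast rate

Xu et al. also consider mixtures of their three rules. A mixture of aligned vectors need not be aligned, so Theorem 5 does not cover it.

A **past-only $J$-mixture** deterministically chooses aligned vectors $w^1,\dots,w^J$ and probability weights $\nu_1,\dots,\nu_J$ from the history. It predicts either
$$
\operatorname{clip}\Big(\sum_\ell\nu_\ell\,x_t^\top w^\ell\Big)
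\qquad\text{or}\qquad
\sum_\ell\nu_\ell\operatorname{clip}(x_t^\top w^\ell).
$$

**Theorem 12 (Mixtures).** *Every past-only $J$-mixture admits a fixed sequence with*
$$
\mathcal R_T(\mathcal U_2)\ge c\min\{d,\sqrt T\}/J .
$$

The proof, in Appendix C, shows that all components overfit a live pair in the same direction. Their errors therefore cannot cancel. Allowing many components, or allowing the prime to see the current input, does remove the obstruction.

**Proposition 13 (Large mixtures and current-input primes).** *The bound*
$$
\mathcal R_T(\mathcal U_k)\le8k\log(ed/k)+4k\log(1+T)+1
$$
*is attained by a past-only $\binom dk$-mixture. It is also attained by a single refit whose prime may depend on $x_t$.*

*Proof.* For each support $S$ of size $k$, take the clipped refit with $\pi=\mathbf 1_S$ and $\lambda=1$ as an expert. Exponential weighting and the ridge bound from Theorem 9 give the first claim.

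For a fixed history and input, the clipped prediction at $\lambda=1$ is continuous in $\pi\in[0,1]^d$. Its range is an interval containing every expert's prediction, so it contains their weighted average. ∎

## 8 Related work

Warmuth and Amid (2023) introduced priming and posed the regret question. The closest work is Xu et al. (2026). They prove realizable lower bounds for the univariate, Pearson and multivariate primes, with tight order $\min\{T,d\}$ in several cases. We take from them the past-only protocol, the comparator class, the two mixture conventions, and the question of which other primes might succeed. Their obstruction concerns cheap interpolation under a given prime. Ours concerns the residual of an arbitrary refit.

**Sparse regret and $\ell_1$ regret.** Gerchinovitz (2011) obtains sparsity regret bounds on individual sequences by exponential weighting. Gerchinovitz and Yu (2011) bound the unrestricted minimax regret on $\mathcal B_1$ by $26\sqrt{T\log(1+2d/\sqrt T)}$ when $\log_2(1+2d)\le T\le4d^2$. Theorem 5 shows that priming already pays this order against the finite class $\mathcal U_2$.

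**Slow rates for penalized least squares.** Foygel and Srebro (2011) and Dalalyan, Hebiri and Lederer (2017) give batch examples on which Lasso has a slow prediction rate. The former use a two-sparse target with entries $1/2$. Zhang, Wainwright and Jordan (2017) treat coordinate-separable penalties, and our pairs follow their idea of blocks of two nearly opposite columns.

For nonconvex penalties, their bounds concern a bad local minimum or the output of local descent. Some such restriction is necessary in their model, since best subset selection attains the fast batch rate. Our online bounds hold for every choice of minimizer, for nonseparable penalties, and for penalties chosen using the labels. The additional ingredient is the retirement of the pairs that the learner uses.

**Reweighting and aggregation.** Representing sparsity penalties by adaptive ridge weights is classical (Grandvalet, 1998), and Lemma 1 is an elementary form of this correspondence. Under statistical assumptions, data-dependent rescaling provably helps both Lasso (Kelner et al., 2024) and ridge regression (Warmuth et al., 2025). Those results restrict the design and are consistent with ours. Rule (7) combines exponential weighting with a preselection of near-optimal predictors, an idea used in aggregation by Lecué and Mendelson (2009).

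## 9 Scope and limitations

The lower bounds concern deterministic past-only learners, and the hard sequence depends on the learner. We do not know whether a randomized prime can achieve polylogarithmic expected regret against an adversary that cannot see its random choices. Inputs are coordinatewise bounded, and no Euclidean normalization is claimed.

The two-sparse rate is determined up to constants only in the two regimes of Corollary 10. For $d$ roughly between $T^{1/3}$ and $T^{1/2}$, a gap of at most $O(\log T)$ remains. We do not claim that the logarithms in Theorem 11 or the dependence on $J$ in Theorem 12 are optimal. Numerical constants have not been optimized.

## 10 Conclusion

On arbitrary bounded labels, no deterministic past-only choice of prime gives sparse-logarithmic regret. The normal equations force any refit that uses a pair of features to fit the noise along their difference. In high dimension this costs $\Theta(\min\{T,\sqrt{T\log d}\})$, and over long horizons it costs as much as unprimed ridge regression. Both costs appear at sparsity two, while a single feature can be learned with polylogarithmic regret.

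## References

- K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43, 2001.
- K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 1994.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
- R. Foygel and N. Srebro. Fast-rate and optimistic-rate error bounds for L1-regularized regression. Preprint, 2011.
- C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning* 53, 2003.
- S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. arXiv:1101.1057, 2011.
- S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. arXiv:1105.4042, 2011.
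- Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. *ICANN*, 1998.
- J. A. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
- G. Lecué and S. Mendelson. Aggregation via empirical risk minimization. *Probability Theory and Related Fields* 145, 2009.
- M. K. Warmuth and E. Amid. Open problem: Learning sparse linear concepts by priming the features. *COLT*, PMLR 195:5937–5942, 2023.
- M. K. Warmuth, W. Kotłowski, M. Jones and E. Amid. How rotation invariant algorithms are fooled by noise on sparse targets. *ALT*, 2025.
- H. Xu, S. Fu, Q. Zhang and D. Tao. Feature priming in online linear regression: Sparse-regret lower bounds and tight coordinatewise rates. arXiv:2608.17573, 2026.
- Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11, 2017. arXiv:1503.03188.

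## Appendix A. Proofs of the two-sparse lower bounds

Sequences shorter than $T$ are completed with zero examples, which add no loss.

### A.1 From finite blocks to arbitrary horizons and dimensions

We use the standard halving lower bound to absorb the cost of the seed.

**Lemma 14.** *If $2^L\le d/2$ and $L\le T$, every deterministic learner admits a sequence with entries in $\{-1,0,1\}$ on which $\mathcal R_T(\mathcal U_2)\ge L$.*

*Proof.* Index $2^L$ pairs by sign strings of length $L$. On round $t\le L$, give both coordinates of each pair the $t$-th sign of its string. Choose a sign label at distance at least one from the prediction. The pair indexed by the label string has zero loss. ∎

*Proof of Theorem 5.* For $T<3$, use Lemma 14 with $L=1$. Otherwise let $N$ be the largest power of two at most $T/3$, and put $n_0=\lfloor d/2\rfloor$. Then $N>T/6$ and $n_0\ge\max\{2,d/3\}$. Choose $L$ and $n$ as follows.

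- If $n_0\ge11\sqrt N$, let $L$ be the largest power of two with $L\le N$ and $11^L\sqrt N\le n_0$. Set $n=\lceil11^L\sqrt N\rceil$.
- If $n_0<11\sqrt N$, set $L=1$ and $n=n_0$.

In both cases $2^L\le n\le n_0$. Also $n\le\max\{N,121^L\}$, because $11^L\sqrt N$ is the geometric mean of these two integers.

Let $Y$ be the minimum appearing in Proposition 4. That proposition and Lemma 14 give a sequence with regret at least
$$
\max\{Y-7L,\ L\}\ge Y/8.
$$

In the first case, $11^{-L}nL\ge\sqrt{NL}$, so $Y\ge c\sqrt{NL}$. If $L=N$, this is $\Omega(T)$. Otherwise maximality gives $n_0<121^L\sqrt N$. Thus $d/\sqrt T<\sqrt3\cdot121^L$ and $\log(2+d/\sqrt T)\le6L$, which proves the bound.

In the second case, $Y\ge c\min\{\sqrt T,d\}$. Since $d/\sqrt T<11\sqrt3$, the logarithm in the theorem is bounded, and the claim follows. ∎

### A.2 Long horizons

*Proof of Theorem 7.* Set
$$
n=\lfloor d/2\rfloor,\qquad h=\lfloor\log_8(T/d^3)\rfloor,\qquad \Lambda=nh,\qquad M=4\Lambda^22^h .
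$$
Use no seed, so $N=\mu=0$. Take $\beta=1/2$ and $A=\{j:m_j<M\}$. Draw independent uniform signs $\xi_{j,m}$ for $j\in[n]$ and $m\in[M]$, and put $Z_{j,m}=\sum_{i\le m}\xi_{j,i}$.

Until $K=\Lambda$ or $A$ is empty, apply Theorem 2. In case (i), play the charged row. In case (ii), probe the least $j\in I$ with label $\xi_{j,m_j+1}$. The number of rounds is at most
$$
nM+\Lambda\le5n^3h^22^h\le d^38^h\le T .
$$

Fix a pair that is live at the start of the last round. The regret against its comparator equals
$$
W-2\sum_{t\text{ probe}}\widetilde y_ty_t,
$$
where $W$ is the total charged loss plus $\sum_{t\text{ probe}}\widetilde y_t^{\,2}$. Each probe reveals a fresh uniform sign, so the second term has mean zero.

Define
$$
Q=\sum_{j=1}^n\ \sum_{m=4\Lambda^2}^{M-1}\frac{\mathbf 1\{|Z_{j,m}|\ge\sqrt m/2\}}{16m}.
$$
The sum of $1/m$ over this range lies between $h\log2$ and $h$. In particular, $Q\le nh/16$.

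We claim that $W\ge Q$ on every path. If the process stops with $K=\Lambda$, then $W\ge nh/4\ge Q$. Otherwise every pair receives $M$ probes. Consider a probe of $j$ made when $m_j=m\ge4\Lambda^2$ and $|Z_{j,m}|\ge\sqrt m/2$. Inequality (4) gives
$$
m|b_j|\ge\sqrt m/2-\Lambda/2\ge\sqrt m/4 .
$$
Clipping is inactive because $|b_j|<1/2$, so this probe contributes at least $1/(16m)$ to $W$. This proves the claim.

By (1) and $n\ge d/3$, the expected regret is at least
$$
\mathbb EQ\ge\frac{3nh\log2}{256}\ge\frac{dh}{400}.
$$
Some fixed table of signs attains this value. ∎

### A.3 Independent noise

*Proof of Theorem 8.* Let $N=n$ be the largest power of two at most $\min\{T,d\}/2$. Play a Hadamard seed with independent sign labels, and start from $A=\{j:|Z_j|\ge\sqrt N/2\}$. By (1), $\mathbb E|A|\ge3N/16$.

For $K^*=\lfloor\sqrt N/16\rfloor$ further rounds, apply Theorem 2 with $\beta=1/2$ and $\mu=0$. In case (i), play the charged row. In case (ii), remove $I$ from $A$ and play the signal row of the remaining set. Either way, the row is charged and the learner loses at least $1/4$.

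In case (ii), inequality (4) gives $N|b_j|\ge\sqrt N/2-K^*/2\ge\sqrt N/4$ for $j\in I$. Since $\|b\|_1<1/2$, it follows that $|I|<2\sqrt N$. At most $N/8$ pairs are removed in total, so the final live set has expected size at least $N/16$. Some fixed pair $j^*$ therefore survives with probability at least $1/16$.

Take $u=u_{j^*}$. Run the same process, but after the seed switch to zero examples as soon as $j^*$ is not live. All labels then have the stated form. On the survival event, the last $K^*$ rounds of the process contribute at least $K^*/4$. The expectation is thus at least $K^*/64$, and $N>\min\{T,d\}/4$ completes the proof. ∎

## Appendix B. Proof of the one-sparse upper bound

For $v\ge0$ we have $\rho'(v)=\tau^2/(\tau+v)$ and $\rho''(v)\ge-1$. Hence $\Gamma_i''\le-V_i$, and $\alpha_i$ is unique.

### B.1 The rule is a primed refit

Put $\zeta_i=X_i^\top y/\sqrt{V_i}$ and $v_i=\alpha_i\sqrt{V_i}$. Then $H_i=2\zeta_iv_i-v_i^2-\rho(v_i)$.

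**Lemma 15.** *If $v_i>0$ and $\zeta_i\le v_j$, then $H_j-H_i\ge\tau^2/9$.*

*Proof.* At a positive maximizer the derivative is nonnegative. Since $2v+\rho'(v)$ is increasing,
$$
2\zeta_i\ge2v_i+\rho'(v_i)\ge\tau .
$$
Thus $v_j\ge\tau/2$. Let $s=\rho'(v_j)$. The same optimality condition at $j$ gives $2\zeta_j\ge2v_j+s$, so
$$
H_j\ge v_j^2+sv_j-\rho(v_j).
$$

Write $\delta=v_j-v_i$. The bound $\rho''\ge-1$ gives $\rho(v_i)\ge\rho(v_j)-s\delta-\delta^2/2$. Together with $\zeta_i\le v_j$, this yields
$$
H_i\le v_j^2-\delta^2-\rho(v_i)\le v_j^2-\rho(v_j)+s\delta-\delta^2/2\le v_j^2-\rho(v_j)+s^2/2 .
$$
Hence $H_j-H_i\ge sv_j-s^2/2$. Finally, $v_j\ge\tau/2$ implies $sv_j\ge\tau^2/3$ and $s\le2\tau/3$. The difference is therefore at least $\tau^2/3-2\tau^2/9=\tau^2/9$. ∎

If $w_i>0$ in (7), Lemma 15 shows that $\zeta_i>\max_jv_j$. By Cauchy–Schwarz,
$$
X_i^\top(y-Xw)\ge\sqrt{V_i}\Big(\zeta_i-\sum_j\nu_jv_j\Big)>0 .
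$$
Lemma 1 now represents $w$ as a primed refit.

### B.2 Regret

Add a subscript $t$ to quantities computed from the first $t$ examples. Then $H_{0,i}=0$ and $V_{0,i}=1$. Define the gain $G_t(q)=2qy_t-q^2$.

Fix a feature $i$ and suppress its index. Write $x=x_{t,i}$ and $\delta=\alpha-\alpha_{t-1}$ for $\alpha\in[0,1]$. Monotonicity of $\rho$, strong concavity, and direct expansion give, respectively,
$$
\begin{aligned}
\Gamma_t(\alpha)&\le\Gamma_{t-1}(\alpha)+G_t(\alpha x),\\
\Gamma_{t-1}(\alpha)&\le H_{t-1}-V_{t-1}\delta^2/2,\\
G_t(\alpha x)&\le G_t(\alpha_{t-1}x)+4|x\delta|-x^2\delta^2 .
\end{aligned}
$$
Since $4|x\delta|-V_t\delta^2/2\le8x^2/V_t\le8\log(V_t/V_{t-1})$, we obtain
$$
\frac{e^{H_{t,i}/8}}{V_{t,i}}\le\frac{e^{H_{t-1,i}/8}}{V_{t-1,i}}\;e^{G_t(\alpha_{t-1,i}x_{t,i})/8}.
$$

Let $\bar y_t=\sum_i\nu_{t-1,i}\alpha_{t-1,i}x_{t,i}$. Sum the last inequality over $i$, use concavity of $e^{G_t/8}$ on $[-1,1]$, and telescope. For every $i$,
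$$
\sum_tG_t(\bar y_t)\ge H_{T,i}-8\log(d(T+1)).
$$
Moreover,
$$
H_{T,i}\ge\Gamma_{T,i}(1)\ge\sum_tG_t(x_{t,i})-1-\rho(\sqrt{T+1}).
$$
The predictions $\bar y_t$ therefore have regret at most $1+8\log(d(T+1))+\rho(\sqrt{T+1})$.

A feature removed by the indicator in (7) has
$$
\nu_i\le(T+1)e^{-\tau^2/72}=\frac1{d(T+1)} .
$$
The actual prediction thus differs from $\bar y_t$ by at most $1/(T+1)$. Both lie in $[-1,1]$, where square loss is $4$-Lipschitz. The removal costs at most $4$ in total, which proves Theorem 11. ∎

## Appendix C. Proof of the mixture lower bound

By Lemma 14 with $L=1$, some sequence gives regret at least one. We may therefore assume that $T$ exceeds any fixed constant.

Let $N$ be the largest power of two at most $T/2$, and put
$$
n=\min\{\lfloor d/2\rfloor,\lfloor\sqrt N/88\rfloor\}\ge1,\qquad\theta=\sqrt N/2 .
$$
Use an orthogonal seed with $L=1$. Under uniform labels, $\mathbb E\|Z\|_1\le n\sqrt N\le N/88$. By Markov's inequality and Proposition 3(b), the event
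$$
\|Z\|_1\le N/2,\qquad |A_0|\ge n/22
$$
has probability at least $1/44$. By Proposition 3(c), we can fix a label string in this event with $R_0\ge-8$.

Let $A=\{j\in A_0:m_j<\theta/2\}$. After the seed we play only the signal row of the current live set, at most $2n$ times, and probes of live pairs with label $-1$. Such a probe lowers a positive integer $Z_j$ by one, so $\|Z\|_1\le N/2$ throughout. Orthogonality gives the exact identity $\gamma_j=Z_j-(N+m_j)b_j$.

**Lemma 16.** *On these histories, every aligned vector satisfies $-1/2\le a(B)\le2$ for each past signal set $B$. It also satisfies*
$$
b_j\ge\min\Big\{|a_j|,\ \frac1{16\sqrt N}\Big\}\qquad\text{for every live }j .
$$

*Proof.* Call $j$ exceptional if $a_j\phi_j<0$. Such a pair has $|a_j|\le|b_j|$, since otherwise both $a_j\pm b_j$ have the sign of $a_j$, and (3) gives $a_j\phi_j\ge0$. Adding the two inequalities in (3) also gives $b_j\gamma_j>0$, and hence $|b_j|\le|Z_j|/N$. The exceptional pairs therefore satisfy $\sum|a_j|\le1/2$.

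Let $B_1\supseteq\dots\supseteq B_F$ be the past signal sets, and put $B_{F+1}=\varnothing$. Let $q_s$ be the sum of $a_j$ over the nonexceptional pairs in $B_s$, and set
$$
\Phi_s=\sum_{r\le s}(1-a(B_r)),\qquad \Phi_0=0.
$$
A pair in $B_s\setminus B_{s+1}$ has $\phi_j=\Phi_s$. Consequently,
$$
|q_s-a(B_s)|\le1/2,\qquad(q_s-q_{s+1})\Phi_s\ge0,\qquad q_{F+1}=0 .
$$

Suppose that $[s,t]$ is a maximal interval of indices on which $q>3/2$. Its endpoints give $\Phi_{s-1}\le0\le\Phi_t$. But $a(B_r)>1$ throughout the interval, so $\Phi_t<\Phi_{s-1}$, a contradiction. Likewise, a maximal interval on which $q<0$ gives $\Phi_{s-1}\ge0\ge\Phi_t$, although all its residuals are positive. Hence $0\le q_s\le3/2$, which proves the first claim.

It follows that $|\phi_j|\le3F/2\le3n\le\theta/4$. Let $j$ be live, and suppose that $b_j<1/(16\sqrt N)=\theta/(8N)$. Since $Z_j>\theta/2$ and $m_j\le N$, we get $\gamma_j>\theta/4\ge|\phi_j|$. Then (3) gives $a_j+b_j\ge0\ge a_j-b_j$, that is, $b_j\ge|a_j|$. ∎

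*Proof of Theorem 12.* Continue until $2n$ signal rows have been played or $A$ is empty. Play the signal row of $A$ if it has not appeared before, or if the mixture would predict less than $1/2$ on it.

Otherwise, under either mixture convention, some component $\ell$ has $\nu_\ell a^\ell(A)\ge1/(2J)$. Choose $j\in A$ with $a_j^\ell\ge a^\ell(A)/n$. Since $A$ is a past signal set, Lemma 16 gives $a^\ell(A)\le2$, and hence
$$
b_j^\ell\ge\min\Big\{\frac{a^\ell(A)}n,\ \frac1{16\sqrt N}\Big\}\ge\frac{a^\ell(A)}{32\sqrt N}.
$$
The right side is less than one, and every other component has $b_j\ge0$. The mixture therefore predicts at least $1/(64J\sqrt N)$ on a probe of $j$. Play this probe with label $-1$. Its excess loss is at least $1/(32J\sqrt N)$.

The process uses at most $2n+n\lceil\theta/2\rceil\le N$ rounds after the seed. Compare with a pair that is live at the start of the last round. All these rounds have nonnegative excess loss against it.

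If $2n$ signal rows are played, at most $n$ are first appearances, and the others lose at least $n/4$ in total. If $A$ becomes empty, there are at least $|A_0|\theta/2\ge n\sqrt N/88$ probes. In both cases,
$$
\mathcal R_T(\mathcal U_2)\ge\frac n{2816J}-8 .
$$
The better of this sequence and the one from Lemma 14 has regret at least $n/(9\cdot2816J)$. Since $n=\Omega(\min\{d,\sqrt T\})$, the theorem follows. ∎
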